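# SHARP ERROR BOUNDS AND AN EXACT PARAMETER RULE FOR THE REGULARIZED TIME TRANSFORMATION IN HYBRID PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hante and Kuchler treat linear parabolic control problems with state-dependent switches by a time transformation, a regularization with parameter $\varepsilon$, and two penalties with parameters $\gamma_{\rm EC},\gamma_{\rm MY}$. They prove that, for fixed controls, the regularized state converges pointwise in time. For self-adjoint nonpositive generators, we strengthen this to a uniform error bound with constants independent of the partition. A source term that is $L^p$ in time contributes $O(\varepsilon^{1-1/p})$ for $1<p<\infty$ and $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for $p=\infty$. In general these orders cannot be improved, and for $p=2$ we find the best constant. We then let $\varepsilon\to0$ and $\gamma_{\rm EC},\gamma_{\rm MY}\to\infty$ on a fixed partition. The optimal values converge to the correct limit for every problem in our class if and only if $\min\{\varepsilon\gamma_{\rm EC},\varepsilon^2\gamma_{\rm MY}\}$ remains bounded. In that case, global minimizers converge along subsequences, provided the limit problem is feasible. If the control acts directly on the switching function in every mode, the parameters need not be coupled. No transversality condition is assumed.

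**Keywords.** Degenerate parabolic equations; Hybrid systems; Implicit switching; Penalty methods; Time transformation.

**2020 Mathematics Subject Classification.** 49J45, 49M20, 35K65.

## 1. INTRODUCTION

Many diffusion processes change their mode of operation when a measured quantity crosses a threshold. A thermostat reacts to an averaged temperature, and a bacterial population becomes active or dormant according to a concentration [17]. In the optimal control of such systems, the switching times are determined by the state and are not known in advance.

For ordinary differential equations (ODEs), Bock et al. [1] express such a switching rule through explicit switching variables and vanishing constraints. The time transformation of Lee et al. [14], Gerdts [5], and Ringkamp et al. [15] removes the integer variables. It prescribes a list of modes and optimizes the speed $z\ge0$ at which physical time passes in each of them. For partial differential equations (PDEs), explicit switching times have been studied by Rüffler and Hante [16] and by Court et al. [3]. Hante and Kuchler treat implicit switching by relaxation in [8] and by the time transformation in [7].

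The transformed equation $y_\tau=z(Ay+f)$ degenerates whenever a mode is skipped. Therefore $z$ is replaced by $z+\varepsilon$ in [7]. The switching rule is then enforced by a Fischer–Burmeister penalty with weight $\gamma_{\rm EC}$ and a Moreau–Yosida penalty with weight $\gamma_{\rm MY}$. The main result, [7, Theorem 3.18], states that for fixed controls the regularized state $y_\varepsilon$ converges at each time to the so-called forward solution $y$. It assumes a compact resolvent and polynomial growth of the eigenvalues, and it gives no rate. Whether the penalized problems approximate the hybrid control problem is left open there.

Several ingredients of this question have been studied separately. Kim and Kim [13] use a change of time and the addition of $\varepsilon$ to prove weighted regularity estimates for equations that degenerate in time. Hintermüller and Kunisch [10] analyze the Moreau–Yosida penalty, and Hu and Ralph [11] and Huang et al. [12] analyze smooth penalties for finite-dimensional complementarity constraints. It is also known that approximation parameters may have to be coupled. Hintermüller and Hinze [9] adjust the Moreau–Yosida parameter to a mesh size, while Stewart and Anitescu [18] relate the step size to the smoothing parameter for discontinuous ODEs. To our knowledge, the joint limit in the method of [7] has not been analyzed.

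In this work, we first sharpen [7, Theorem 3.18]. For every self-adjoint nonpositive $A$ and every integrable $z\ge0$ on $[0,L]$, we prove
$$
\max_{0\le\tau\le L}\|y_\varepsilon(\tau)-y(\tau)\|\le\|e^{\varepsilon LA}y_0-y_0\|+\sqrt{\varepsilon L}\,\big\|\sqrt{z+\varepsilon}\,f\big\|_{L^2(0,L;H)} .
$$
The constant in the last term is optimal, and the weighted norm is bounded by the control cost. We also determine the worst-case order for sources in $L^p$, $1<p\le\infty$.

We then pass from fixed controls to optimal ones. On a fixed partition, the optimal values converge if
$$
\limsup\ \min\{\varepsilon\gamma_{\rm EC},\ \varepsilon^2\gamma_{\rm MY}\}<\infty .
$$
If the limit problem is feasible, global minimizers also converge along subsequences. For every parameter sequence that violates this rule, we construct a one-dimensional heat equation whose optimal values do not converge to the correct limit. The rule can be dropped if the control acts directly on the switching function in every mode, as it does in the benchmark of [7]. The argument follows the usual scheme of $\Gamma$-convergence [4]. Its main step is a rearrangement of the control that makes the violation of the switching rule $o(\varepsilon)$ in $L^2$, even for rough initial states.

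Section 2 fixes the setting. Section 3 contains the error bounds and their sharpness. In Section 4, we prove the convergence theorem and the necessity of the parameter rule. Section 5 draws consequences for the algorithm, and Section 6 collects open questions.

## 2. PROBLEM FORMULATION

Let $H\neq\{0\}$ be a real separable Hilbert space with norm $\|\cdot\|$, and let $L>0$. We set $U:=L^2(0,L;H)$, $Y:=C([0,L];H)$, and $[D]:=\{1,\dots,D\}$. The hybrid problem, in the form [7, (2.6)], is
$$
\begin{aligned}
&\inf_{y,u,v}\ \tfrac12\|y-y_{\rm ref}\|_U^2+\tfrac{\gamma_u}{2}\|u\|_U^2\\
&\text{s.t.}\quad y_t=Ay+F_{v(t)}u,\quad y(0)=y_0,\quad v(t)\in[D],\quad a_{v(t)}\le Sy(t)\le b_{v(t)} .
\end{aligned}\tag{2.1}
$$
On a common threshold of two modes, either mode is allowed. The following hypotheses are in force throughout.

**Assumption 2.1.**

1. $A$ is self-adjoint and nonpositive on $H$. We write $T(t):=e^{tA}$.
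2. $S:H\to\mathbb R$ and $F_d:H\to H$ are linear and bounded, and $-\infty\le a_d<b_d\le\infty$ for $d\in[D]$.
3. $y_0\in H$, $y_{\rm ref}\in Y$, and $\gamma_u>0$.

We divide $[0,L]$ into $M$ equal major intervals, each consisting of $N$ equal minor intervals. Put $\mathcal I:=MN$, $\Delta:=L/\mathcal I$, $\tau_m:=m\Delta$, and $I_m:=(\tau_{m-1},\tau_m)$. Each $I_m$ carries a prescribed mode $d_m$, and $(Fu)(\tau):=F_{d_m}u(\tau)$ on $I_m$. The set of *time controls* is
$$
\mathcal T:=\Big\{\alpha\in[0,\infty)^{\mathcal I}\ \Big|\ \sum_{j=1}^N\alpha_{(i-1)N+j}=N\ \text{ for all } i\in[M]\Big\}.
$$
We identify $\alpha$ with the step function that equals $\alpha_m$ on $I_m$. The index $m$ is *active* if $\alpha_m>0$ and *inactive* otherwise.

**Definition 2.2.** A *speed* is a nonnegative function $z\in L^1(0,L)$. We set $t_z(\tau):=\int_0^\tau z$ and denote the norm of $L^p(z\,d\tau;H)$ by $\|\cdot\|_{p,z}$. For $\|f\|_{1,z}<\infty$, we define $y[z,f]\in Y$ by
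$$
y[z,f](\tau):=T(t_z(\tau))y_0+\int_0^\tau T\big(t_z(\tau)-t_z(r)\big)z(r)f(r)\,dr. \tag{2.2}
$$

On an interval where $z$ is a positive constant, (2.2) is the mild solution of $y_\tau=z(Ay+f)$. On an interval where $z=0$, it is constant. Hence $y[\alpha,Fu]$ is the forward solution of [7, Definition 3.8], and $y[\alpha+\varepsilon,Fu]$ is the regularized state of [7, (3.9)]. The Cauchy–Schwarz inequality gives
$$
\|y[z,f]-y[z,g]\|_Y\le\|z\|_{L^1}^{1/2}\,\|f-g\|_{2,z}. \tag{2.3}
$$
Write $(T*g)(t):=\int_0^tT(t-r)g(r)\,dr$. If $z$ is a step function and $g\in L^2(0,\infty;H)$, a substitution on each interval with $z>0$ yields
$$
y[z,g\circ t_z]=\big(T(\cdot)y_0+T*g\big)\circ t_z. \tag{2.4}
$$
The values of $g\circ t_z$ on $\{z=0\}$ play no role here.

For $\varepsilon\ge0$, the transformed cost is
$$
G_\varepsilon(u,\alpha):=\tfrac12\big\|y[\alpha+\varepsilon,Fu]-y_{\rm ref}\circ t_\alpha\big\|_{2,\alpha+\varepsilon}^2+\tfrac{\gamma_u}2\|u\|_{2,\alpha+\varepsilon}^2 .
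$$
We measure the violation of the switching rule by the continuous map $\nu:Y\to[0,\infty)^{2\mathcal I}$ with components
$$
\nu_{a,m}(y):=\max_{\overline{I_m}}\,(a_{d_m}-Sy)_+,\qquad \nu_{b,m}(y):=\max_{\overline{I_m}}\,(Sy-b_{d_m})_+ .
$$
A pair $(u,\alpha)\in U\times\mathcal T$ with state $y=y[\alpha,Fu]$ is *admissible* if $\nu_{a,m}(y)=\nu_{b,m}(y)=0$ for all active $m$. Given $\gamma_s\ge0$, the limit problem is
$$
V:=\inf\big\{J(u,\alpha)\mid (u,\alpha)\text{ admissible}\big\},\qquad J(u,\alpha):=G_0(u,\alpha)+\tfrac{\gamma_s}{2}|\nu(y)|^2, \tag{2.5}
$$
with $\inf\emptyset=\infty$. For $\gamma_s=0$, this is the time-transformed version [7, (3.2)] of (2.1). For $\gamma_s>0$, it is [7, (3.8)] with the slack cost added there, after the slack has been eliminated.

The surrogate problem [7, (3.21)] uses a slack $s\in[0,\infty)^{2\mathcal I}$ and the penalties
$$
J_{\rm EC}(\alpha,s):=\tfrac12\sum_{m}\big(\varphi(\alpha_m,s_{a,m})^2+\varphi(\alpha_m,s_{b,m})^2\big),
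$$
$$
J_{\rm MY}(y,s):=\tfrac12\sum_m\int_{I_m}(a_{d_m}-Sy-s_{a,m})_+^2+(Sy-b_{d_m}-s_{b,m})_+^2\,d\tau .
$$
Here $\varphi(\xi,\eta):=\sqrt{\xi^2+\eta^2}-\xi-\eta$ is the Fischer–Burmeister function. For $\xi,\eta\geq 0$, not both zero, we have $|\varphi(\xi,\eta)|=2\xi\eta/(\xi+\eta+\sqrt{\xi^2+\eta^2})$. Therefore
$$
\tfrac12\min\{\xi,\eta\}\le|\varphi(\xi,\eta)|\le\min\{\xi,\eta\}\qquad(\xi,\eta\ge0). \tag{2.6}
$$

**Assumption 2.3.** The parameters $\varepsilon_k\in(0,1]$, $\gamma_{s,k}\in[0,\infty)$, and $\gamma_{{\rm EC},k},\gamma_{{\rm MY},k}\in(0,\infty]$ satisfy
$$
\varepsilon_k\to0,\qquad\gamma_{s,k}\to\gamma_s,\qquad\gamma_{{\rm EC},k}\to\infty,\qquad\gamma_{{\rm MY},k}\to\infty .
$$
The partition does not depend on $k$.

For $x=(u,\alpha,s)\in X:=U\times\mathcal T\times[0,\infty)^{2\mathcal I}$, we set
$$
\begin{aligned}
\Pi_k(x)&:=\gamma_{{\rm EC},k}J_{\rm EC}(\alpha,s)+\gamma_{{\rm MY},k}J_{\rm MY}\big(y[\alpha+\varepsilon_k,Fu],s\big),\\
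J_k(x)&:=G_{\varepsilon_k}(u,\alpha)+\tfrac{\gamma_{s,k}}2|s|^2+\Pi_k(x),\qquad V_k:=\inf_X J_k .
\end{aligned}\tag{2.7}
$$
We use the convention $\infty\cdot0=0$. Two infinite weights thus give the regularized problem with exact constraints, [7, (3.17)].

**Example 2.4.** Let $A$ be the Dirichlet Laplacian on a bounded domain $\Omega$. Let $Sy=\int_\Omega y\,dx$ and $F_du=\chi_{\Omega_d}u$ with nonempty open sets $\Omega_d\subset\Omega$. Up to a constant factor, this is the benchmark of [7]. It satisfies $SF_d\ne0$ for every $d$.

## 3. REGULARIZATION OF THE STATE EQUATION

In this section, we compare the states that belong to two arbitrary speeds. The regularization error is a special case.

### 3.1. Uniform error bounds

Let $z_1,z_2$ be speeds with $\delta:=\|z_1-z_2\|_{L^1}>0$. Put $\bar z:=\max\{z_1,z_2\}$ and $\Theta:=\|z_1\|_{L^1}$. For fixed $\tau\in[0,L]$ and $0\le r\le\tau$, define
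$$
\theta_i(r):=\int_r^\tau z_i,\qquad K(r):=z_1(r)T(\theta_1(r))-z_2(r)T(\theta_2(r)).
$$
Note that $|\theta_1-\theta_2|\le\delta$ and $|z_1-z_2|\le\bar z$. Quotients by $\bar z$ are read as zero where $\bar z=0$. We start with square integrable sources.

**Lemma 3.1.** *If $\|f\|_{2,\bar z}<\infty$, then $\big\|\int_0^\tau Kf\,dr\big\|\le\delta^{1/2}\|f\|_{2,\bar z}$.*

*Proof.* Let $\lambda\le0$ and $e_i:=e^{\lambda\theta_i}$. We claim that
$$
\int_0^\tau\frac{(z_1e_1-z_2e_2)^2}{\bar z}\,dr\le\delta. \tag{3.1}
$$
This is clear for $\lambda=0$. For $\lambda<0$, the function $g:=e_1-e_2$ is absolutely continuous, with $g(\tau)=0$ and $g'=|\lambda|(z_1e_1-z_2e_2)$.

Where $z_1\le z_2$, we write $z_1e_1-z_2e_2=z_1g-(z_2-z_1)e_2$. The Cauchy–Schwarz inequality with weights $z_1$ and $z_2-z_1$ gives
$$
\frac{(z_1e_1-z_2e_2)^2}{\bar z}\le z_1g^2+(z_2-z_1)e_2^2=\frac{gg'}{|\lambda|}+|z_1-z_2|\,e_1e_2 .
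$$
The first and last expressions are symmetric in the two indices, so the inequality between them holds almost everywhere. Since $\int_0^\tau gg'=-g(0)^2/2\le0$ and $e_1e_2\le1$, we obtain (3.1).

Integrating (3.1) against the spectral measure of a unit vector $x$ yields $\int_0^\tau\|Kx\|^2/\bar z\,dr\le\delta$. As $K(r)$ is self-adjoint, it follows that
$$
\Big|\Big\langle\int_0^\tau Kf\,dr,x\Big\rangle\Big|\le\int_0^\tau\|f\|\,\|Kx\|\,dr\le\delta^{1/2}\|f\|_{2,\bar z}. \qquad\square
$$

For the other exponents, we use two classical consequences of the spectral theorem. For $\|x\|=1$,
$$
\|AT(t)x\|\le\frac1t,\qquad\int_0^\infty t\,\|AT(t)x\|^2\,dt\le\frac14. \tag{3.2}
$$

**Lemma 3.2.** *Whenever the right-hand side is finite,*
$$
\Big\|\int_0^\tau Kf\,dr\Big\|\le
\begin{cases}(p+2)\,\delta^{1-1/p}\,\|f\|_{p,\bar z},&1<p<\infty,\\[2pt]
\delta\big(3+\tfrac12\sqrt{\log(1+\Theta/\delta)}\big)\|f\|_{\infty,\bar z},&p=\infty.\end{cases}
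$$

*Proof.* Let $q$ be the conjugate exponent of $p$, and split
$$
K=(z_1-z_2)T(\theta_2)+z_1\big(T(\theta_1)-T(\theta_2)\big).
$$
By Hölder's inequality, the first part contributes at most $\delta^{1/q}\|f\|_{p,\bar z}$.

For $\lambda\le0$, we have $|e^{\lambda\theta_1}-e^{\lambda\theta_2}|\le e^{\lambda(\theta_1-\delta)_+}(1-e^{\lambda\delta})$. Hence
$$
\|(T(\theta_1)-T(\theta_2))x\|\le\|B(\theta_1)x\|,\qquad B(t):=T((t-\delta)_+)(\mathrm{Id}-T(\delta)).
$$
We test the second part with a unit vector $x$, apply Hölder's inequality, and substitute $t=\theta_1(r)$. The result is at most
$$
\|f\|_{p,\bar z}\Big(\int_0^\Theta\|B(t)x\|^q\,dt\Big)^{1/q}.
$$
We use $\|B(t)x\|\le1$ for $t\le2\delta$ and $\|B(t)x\|\le\delta\|AT(t-\delta)x\|$ for $t>2\delta$. If $q>1$, the first estimate in (3.2) bounds the integral by $2\delta+\delta/(q-1)=(p+1)\delta$. If $q=1$, the second estimate and the Cauchy–Schwarz inequality bound it by
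$$
2\delta+\delta\int_\delta^{\Theta+\delta}\|AT(t)x\|\,dt\le2\delta+\frac\delta2\sqrt{\log(1+\Theta/\delta)} .
$$
Adding the two contributions proves the claim. $\square$

The two lemmata yield our first main result.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $z_1,z_2,\bar z,\delta,\Theta$ be as above. If $1<p\le\infty$ and $\|f\|_{p,\bar z}<\infty$, then*
$$
\|y[z_1,f]-y[z_2,f]\|_Y\le\|T(\delta)y_0-y_0\|+\omega_p\,\|f\|_{p,\bar z}, \tag{3.3}
$$
*where*
$$
\omega_2=\delta^{1/2},\qquad\omega_p=(p+2)\delta^{1-1/p}\ \ (p\neq2,\infty),\qquad\omega_\infty=\delta\big(3+\tfrac12\sqrt{\log(1+\Theta/\delta)}\big).
$$
*For every partition and every $\alpha\in\mathcal T$, this applies to $z_1=\alpha$ and $z_2=\alpha+\varepsilon$, with $\delta=\varepsilon L$ and $\Theta=L$. In particular, all $u\in U$ and $\varepsilon>0$ satisfy*
$$
\|y[\alpha+\varepsilon,Fu]-y[\alpha,Fu]\|_Y\le\|T(\varepsilon L)y_0-y_0\|+\sqrt{\varepsilon L}\,\|Fu\|_{2,\alpha+\varepsilon}. \tag{3.4}
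$$

*Proof.* By (2.2), the difference of the states at time $\tau$ equals
$$
\big(T(\theta_1(0))-T(\theta_2(0))\big)y_0+\int_0^\tau Kf\,dr .
$$
Since $|e^{\lambda\theta_1(0)}-e^{\lambda\theta_2(0)}|\le1-e^{\lambda\delta}$ for $\lambda\le0$, the first term has norm at most $\|T(\delta)y_0-y_0\|$. Lemmas 3.1 and 3.2 bound the second. $\square$

Thus the convergence in [7, Theorem 3.18] is uniform in time, in the partition, in the time control, and over all controls of bounded cost. The first term in (3.4) tends to zero for every $y_0\in H$. It is at most $(\varepsilon L)^\beta\|(-A)^\beta y_0\|$ if $y_0\in D((-A)^\beta)$ and $0<\beta\le1$.

**Remark 3.4.** The orders in Theorem 3.3 persist if the self-adjoint operator $A$ is only bounded above. Indeed, $A$ is bounded on its positive spectral subspace, so that $\|K\|\le C(|z_1-z_2|+\delta z_1)$ there. This subspace adds at most $C(\delta\|y_0\|+\delta^{1-1/p}\|f\|_{p,\bar z})$ to (3.3), where $C$ depends on upper bounds for $A$ and $\|\bar z\|_{L^1}$.

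### 3.2. Sharpness

For the lower bounds, we take $y_0=0$ and put
$$
E_\varepsilon f:=y[\alpha,f]-y[\alpha+\varepsilon,f].
$$
This map is linear in $f$.

**Proposition 3.5.** *(i) For no operator $A$ is there a constant $c<1$, independent of the partition, such that $\|E_\varepsilon f\|_Y\le c\sqrt{\varepsilon L}\,\|f\|_{2,\alpha+\varepsilon}$ holds for all $\alpha$, all $f$, and all small $\varepsilon$.*

*Now let $\alpha_m>0=\alpha_{m+1}$ for some $m$. Suppose that $A$ has eigenvalues $-\mu_j<0$, $j\in\mathbb N$, with $2\mu_j\le\mu_{j+1}\le Q\mu_j$ for some $Q$.*

*(ii) For $1<p<\infty$ and every positive function $\eta$ with $\eta(\varepsilon)\to0$ as $\varepsilon\downarrow0$, there is $f\in L^p(0,L;H)$ with*
$$
\limsup_{\varepsilon\downarrow0}\frac{\|E_\varepsilon f\|_Y}{\eta(\varepsilon)\,\varepsilon^{1-1/p}}=\infty .
$$

*(iii) There are $f\in L^\infty(0,L;H)$ and $c>0$ such that $\|E_\varepsilon f\|_Y\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$ for all small $\varepsilon$.*

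Under the two-sided polynomial growth assumed in [7], suitable $\mu_j$ are obtained by selecting the eigenvalues along a geometric sequence of indices with large ratio.

*Proof.* (i) Take $M=1$, $N\geq2$, $\alpha=(0,\dots,0,N)$, and $\ell=L-\Delta$. Let $f=\chi_{(0,\ell)}x$ with $\|x\|=1$. Then $\|f\|_{2,\alpha+\varepsilon}=\sqrt{\varepsilon\ell}$, and
$$
\|E_\varepsilon f(\ell)\|=\Big\|\int_0^{\varepsilon\ell}T(t)x\,dt\Big\|=\varepsilon\ell\,(1+o(1)).
$$
Hence $c\ge\sqrt{1-1/N}$ for every $N$.

For (ii) and (iii), we discard finitely many eigenvalues so that $\mu_1\Delta\ge\max\{2,4/\alpha_m\}$. Let $\phi_j$ be corresponding orthonormal eigenvectors, and set
$$
f_j:=\chi_{(\tau_m-2/\mu_j,\ \tau_m-1/\mu_j)}\,\phi_j .
$$
These intervals are pairwise disjoint subsets of $I_m$. By (2.2), $E_\varepsilon f_j(\tau_{m+1})=\beta_j\phi_j$, where
$$
\beta_j=\int_{1/\mu_j}^{2/\mu_j}e^{-\alpha_m\mu_jr}\big[\alpha_m-(\alpha_m+\varepsilon)e^{-\varepsilon\mu_j(r+\Delta)}\big]\,dr .
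$$
If $\varepsilon\mu_j\Delta\le1$, the bracket is at least
$$
\alpha_m(1-e^{-\varepsilon\mu_j\Delta})-\varepsilon\ge\tfrac12\alpha_m\varepsilon\mu_j\Delta-\varepsilon\ge\tfrac14\alpha_m\varepsilon\mu_j\Delta .
$$
With $c_0:=\alpha_m\Delta e^{-2\alpha_m}/4$, we obtain
$$
\beta_j\ge c_0\varepsilon\qquad\text{whenever }\varepsilon\mu_j\Delta\le1. \tag{3.5}
$$

(ii) Let $\varepsilon_j:=1/(\mu_j\Delta)$. Then $\|f_j\|_{L^p}=(\varepsilon_j\Delta)^{1/p}$. By (3.5), the norm of $E_{\varepsilon_j}:L^p(0,L;H)\to Y$ is at least $c_0\Delta^{-1/p}\varepsilon_j^{1-1/p}$. The uniform boundedness principle gives the claim.

(iii) The function $f:=\sum_jf_j$ is bounded by one. For small $\varepsilon$, (3.5) applies to at least $\log(1/(\varepsilon\mu_1\Delta))/\log Q$ indices. The claim follows from $\|E_\varepsilon f(\tau_{m+1})\|^2=\sum_j\beta_j^2$. $\square$

## 4. CONVERGENCE OF THE PENALTY APPROACH

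In this section, the controls vary with the parameters. We first bound the surrogate costs from below, and then construct controls that attain this bound.

### 4.1. Compactness and lower bound

The cost gives no uniform bound for $u$ on intervals that become inactive. We therefore work with weighted controls.

**Lemma 4.1.** *Let $z_k\to z$ in $[0,\infty)^{\mathcal I}$, let $u^k\in U$, and suppose that $\sqrt{z_k}\,u^k\rightharpoonup q$ in $U$. Put $u:=q/\sqrt z$ on $\{z>0\}$ and $u:=0$ elsewhere. Then the states $y^k:=y[z_k,Fu^k]$ are bounded in $Y$, and for every $\tau$ they converge weakly in $H$ to the value of $y:=y[z,Fu]$. If $\sqrt{z_k}\,u^k\to\sqrt z\,u$ in $U$, then $y^k\to y$ in $Y$.*

*Proof.* Boundedness follows from (2.3). Tested with $x\in H$, the integral in (2.2) reads
$$
\int_0^\tau\big\langle F(\sqrt{z_k}\,u^k)(r),\ \sqrt{z_k(r)}\,T(t_{z_k}(\tau)-t_{z_k}(r))x\big\rangle\,dr .
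$$
The first factor converges weakly and the second strongly in $L^2(0,\tau;H)$. Since $\sqrt z\,q=zu$ and $T(t_{z_k}(\tau))y_0\to T(t_z(\tau))y_0$, we obtain $y^k(\tau)\rightharpoonup y(\tau)$.

Under the last hypothesis, $\|u^k-u\|_{2,z_k}\to0$. Hence $y^k-y[z_k,Fu]\to0$ in $Y$ by (2.3). Theorem 3.3 gives $y[z_k,Fu]\to y$ in $Y$. $\square$

The lower bound requires no relation between the parameters.

**Lemma 4.2.** *Let Assumption 2.3 hold, and let $x^k=(u^k,\alpha^k,s^k)\in X$ have bounded costs $J_k(x^k)$ along a subsequence. Then there are a further subsequence and an admissible pair $(u,\alpha)$ such that $\alpha^k\to\alpha$ and*
$$
J_k(x^k)\ge J(u,\alpha)+\frac{\gamma_u}2\big\|\sqrt{\alpha^k+\varepsilon_k}\,u^k-\sqrt\alpha\,u\big\|_U^2+\Pi_k(x^k)-o(1). \tag{4.1}
$$

*Proof.* Put $z_k:=\alpha^k+\varepsilon_k$ and $q^k:=\sqrt{z_k}\,u^k$. Along a subsequence, $\alpha^k\to\alpha\in\mathcal T$, $q^k\rightharpoonup q$ in $U$, and $s^k\to s\in[0,\infty]^{2\mathcal I}$. Let $u$, $y^k$, and $y$ be as in Lemma 4.1.

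Since the weights diverge, $J_{\rm MY}(y^k,s^k)\to0$ and $J_{\rm EC}(\alpha^k,s^k)\to0$. We have $Sy^k\to Sy$ pointwise. Fatou's lemma and the continuity of $Sy$ therefore give $\nu(y)\le s$ componentwise. By (2.6), $s_{a,m}=s_{b,m}=0$ whenever $\alpha_m>0$. Thus $(u,\alpha)$ is admissible, and
$$
\liminf_k\gamma_{s,k}|s^k|^2\ge\gamma_s|\nu(y)|^2 .
$$

Next, $y_{\rm ref}\circ t_{\alpha^k}\to y_{\rm ref}\circ t_\alpha$ uniformly. Weak lower semicontinuity of the norm in $H$ and Fatou's lemma yield
$$
\liminf_k\|y^k-y_{\rm ref}\circ t_{\alpha^k}\|_{2,z_k}^2\ge\|y-y_{\rm ref}\circ t_\alpha\|_{2,\alpha}^2 .
$$
Finally, $\sqrt\alpha\,u=\chi_{\{\alpha>0\}}q$, so $\langle q^k,\sqrt\alpha\,u\rangle_U\to\|\sqrt\alpha\,u\|_U^2$. Consequently,
$$
\|q^k\|_U^2=\|\sqrt\alpha\,u\|_U^2+\|q^k-\sqrt\alpha\,u\|_U^2+o(1).
$$
The last three displays give (4.1). $\square$

### 4.2. Approximation of admissible pairs

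In physical time, the regularization inserts each skipped mode for a duration $\varepsilon\Delta$ and delays all later modes. Our construction leaves the control at its original physical time wherever its mode is still available. Only the short piece that is cut off at the start of a mode is postponed.

We use maximal regularity in the following form [2, Théorème 3.6]. If $g\in L^2(0,\infty;H)$, then $T*g$ is locally absolutely continuous and
$$
\|(T*g)'\|_{L^2(0,\infty;H)}\le\|g\|_{L^2(0,\infty;H)}. \tag{4.2}
$$

**Lemma 4.3.** *Let $(u,\alpha)$ be admissible. For small $\varepsilon>0$, there are $u_\varepsilon\in U$ with $\sqrt{\alpha+\varepsilon}\,u_\varepsilon\to\sqrt\alpha\,u$ in $U$ and the following property. For every active $m$, the violation*
$$
e_\varepsilon:=\operatorname{dist}\big(Sy[\alpha+\varepsilon,Fu_\varepsilon],[a_{d_m},b_{d_m}]\big)
$$
*satisfies*
$$
\max_{\overline{I_m}}e_\varepsilon=o(\varepsilon^{1/2}),\qquad\|e_\varepsilon\|_{L^2(I_m)}=o(\varepsilon). \tag{4.3}
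$$

*Proof.* Put $p_m:=t_\alpha(\tau_m)$ and $p_m^\varepsilon:=t_{\alpha+\varepsilon}(\tau_m)=p_m+\varepsilon\tau_m$. Let $P_m:=(p_{m-1},p_m)$ and $P_m^\varepsilon:=(p_{m-1}^\varepsilon,p_m^\varepsilon)$. All sums below run over the active indices. We assume $2\varepsilon L\le|P_m|$ for these indices.

For active $m$, define $g_m\in L^2(\mathbb R;H)$ by $g_m\circ t_\alpha=u$ on $I_m$ and $g_m=0$ outside $P_m$. On $[0,\infty)$, set
$$
y_*:=T(\cdot)y_0+\sum_mT*(F_{d_m}g_m),\qquad\rho:=Sy_* .
$$
By (2.4) and admissibility,
$$
\rho(t)\in[a_{d_m},b_{d_m}]\qquad\text{for }t\in\overline{P_m}\text{ and active }m. \tag{4.4}
$$
By (3.2) and (4.2), $\rho\in H^1(t_*,2L)$ for every $t_*\in(0,2L)$.

With $c_m:=\varepsilon\tau_{m-1}\le\varepsilon L$, define
$$
h_m:=\chi_{(p_{m-1},\,p_{m-1}+c_m)}\,g_m,\qquad g_m^\varepsilon:=g_m-h_m+h_m(\cdot-c_m).
$$
Then $g_m^\varepsilon$ vanishes outside $(p^\varepsilon_{m-1},p_m)\subset P_m^\varepsilon$, and $g_m^\varepsilon\to g_m$ in $L^2$. Let $u_\varepsilon:=g_m^\varepsilon\circ t_{\alpha+\varepsilon}$ on each active $I_m$, and $u_\varepsilon:=0$ elsewhere. Translations and dilations act continuously on $L^2$, so $\sqrt{\alpha+\varepsilon}\,u_\varepsilon\to\sqrt\alpha\,u$ in $U$.

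Extend $w_m:=T*(F_{d_m}h_m)$ by zero to negative times. By (2.4),
$$
y[\alpha+\varepsilon,Fu_\varepsilon]=(y_*+w^\varepsilon)\circ t_{\alpha+\varepsilon},\qquad w^\varepsilon:=\sum_m\big(w_m(\cdot-c_m)-w_m\big).
$$
Put $\eta_\varepsilon:=\sum_m\|F_{d_m}h_m\|_{L^2}$, which tends to zero. Each summand of $w^\varepsilon(t)$ equals $-\int_{t-c_m}^tw_m'$. Hence (4.2) implies
$$
\sup_{t\ge0}\|w^\varepsilon(t)\|\le\sqrt{\varepsilon L}\,\eta_\varepsilon,\qquad\|w^\varepsilon\|_{L^2}\le\varepsilon L\,\eta_\varepsilon,\qquad\|(w^\varepsilon)'\|_{L^2}\le2\eta_\varepsilon. \tag{4.5}
$$

It remains to estimate the distance of $\rho$ from $[a_{d_m},b_{d_m}]$ on $\overline{P_m^\varepsilon}$ for active $m$. By (4.4), it vanishes for $t\le p_m$. The remaining interval has length at most $\varepsilon L$. On it, the distance is at most
$$
|\rho(t)-\rho(p_m)|\le\sqrt{\varepsilon L}\,\|\rho'\|_{L^2(p_m,\,p_m+\varepsilon L)}=o(\varepsilon^{1/2}),
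$$
because $p_m>0$. Its $L^2$ norm is therefore $o(\varepsilon)$. We add the bounds (4.5) for $Sw^\varepsilon$ and return to the variable $\tau$, using $d\tau\le dt/\alpha_m$. This proves (4.3). $\square$

If every mode acts directly on $Sy$, the remaining violation can be removed. For this, we use the standard reduction of a Volterra equation of the first kind to one of the second kind, cf. [6].

**Lemma 4.4.** *Suppose that $SF_d\neq0$ for all $d$. There is a constant $C$ with the following property. For every $\ell\in(0,2L]$, every measurable $v:(0,\ell)\to[D]$, and every $\xi\in H^1(0,\ell)$ with $\xi(0)=0$, there is $g\in L^2(0,\ell;H)$ with*
$$
S\big(T*(F_vg)\big)=\xi,\qquad\|g\|_{L^2}\le C\|\xi'\|_{L^2}.
$$

*Proof.* Choose $x_d\in H$ with $SF_dx_d=1$, and put $\psi_d(t):=ST(t)F_dx_d$. By the spectral theorem, $\psi_d(t)=\int e^{\lambda t}\,d\mu_d(\lambda)$ for a finite signed measure $\mu_d$ on $(-\infty,0]$. Hence $\psi_d'\in L^1(0,\infty)$, and $\psi_d(0)=1$.

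We seek $g(t)=\zeta(t)x_{v(t)}$ with a scalar function $\zeta$. The equation becomes $\int_0^t\psi_{v(r)}(t-r)\zeta(r)\,dr=\xi(t)$. By Fubini's theorem, it is equivalent to
$$
\zeta(t)+\int_0^t\psi_{v(r)}'(t-r)\zeta(r)\,dr=\xi'(t).
$$
Choose $\beta>0$ with $\sum_d\int_0^\infty e^{-\beta t}|\psi_d'(t)|\,dt\le\frac12$. By Young's inequality, the integral operator has norm at most $\frac12$ with respect to $\|e^{-\beta t}\zeta\|_{L^2(0,\ell)}$. The Neumann series gives a solution with $\|\zeta\|_{L^2}\le2e^{2\beta L}\|\xi'\|_{L^2}$. $\square$

**Lemma 4.5.** *If $SF_d\ne0$ for all $d$, the controls in Lemma 4.3 can be chosen so that $e_\varepsilon=0$ on every active interval.*

*Proof.* We keep the notation from the proof of Lemma 4.3 and set $\ell:=(1+\varepsilon)L$. Let $m_0$ be the first active index, so that $P_{m_0}=(0,p_{m_0})$, and put $t_*:=p_{m_0}/2$. Let $\Phi_\varepsilon:[0,\ell]\to[0,L]$ be the piecewise affine interpolant of
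$$
0\mapsto0,\qquad t_*\mapsto t_*,\qquad p_m^\varepsilon\mapsto p_m\quad(m_0\le m\le\mathcal I).
$$
It maps $\overline{P_m^\varepsilon}$ into $\overline{P_m}$ for every active $m$.

The function $\rho\circ\Phi_\varepsilon-\rho$ vanishes on $[0,t_*]$ and hence belongs to $H^1(0,\ell)$. Beyond $t_*$, each affine piece of $\Phi_\varepsilon$ is either constant, or maps onto a fixed interval and tends to the identity. These fixed intervals partition $[t_*,L]$. By continuity of translations and dilations,
$$
\chi_{(t_*,\ell)}(\rho\circ\Phi_\varepsilon)'\to\chi_{(t_*,L)}\rho'\quad\text{in }L^2(\mathbb R).
$$
The functions $\chi_{(t_*,\ell)}\rho'$ have the same limit. Together with (4.5), this shows that
$$
\xi_\varepsilon:=\rho\circ\Phi_\varepsilon-\rho-Sw^\varepsilon
$$
satisfies $\xi_\varepsilon(0)=0$ and $\|\xi_\varepsilon'\|_{L^2(0,\ell)}\to0$.

Apply Lemma 4.4 to $\xi_\varepsilon$, with $v=d_m$ on $P_m^\varepsilon$ for all $m\in[\mathcal I]$, and call the result $\hat g_\varepsilon$. We add $\hat g_\varepsilon\circ t_{\alpha+\varepsilon}$ to $u_\varepsilon$. The convergence of the weighted controls is preserved, since
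$$
\|\hat g_\varepsilon\circ t_{\alpha+\varepsilon}\|_{2,\alpha+\varepsilon}=\|\hat g_\varepsilon\|_{L^2}\to0 .
$$
The new state has the output $\rho\circ\Phi_\varepsilon\circ t_{\alpha+\varepsilon}$ under $S$. By (4.4), this lies in $[a_{d_m},b_{d_m}]$ on every active $\overline{I_m}$. $\square$

We can now prove our second main result.

**Theorem 4.6.** *Let Assumptions 2.1 and 2.3 hold. Suppose that at least one of the following conditions is satisfied:*
$$
\limsup_{k\to\infty}\ \min\{\varepsilon_k\gamma_{{\rm EC},k},\ \varepsilon_k^2\gamma_{{\rm MY},k}\}<\infty, \tag{C1}
$$
$$
SF_d\ne0\quad\text{for all }d\in[D]. \tag{C2}
$$
*Then $V_k\to V$ in $[0,\infty]$.*

*Suppose in addition that $V<\infty$, and let $x^k=(u^k,\alpha^k,s^k)\in X$ satisfy $J_k(x^k)\le V_k+o(1)$. Then every subsequence has a further subsequence along which*
$$
\alpha^k\to\alpha,\qquad\sqrt{\alpha^k+\varepsilon_k}\,u^k\to\sqrt\alpha\,u\ \text{ in }U,\qquad y[\alpha^k+\varepsilon_k,Fu^k]\to y[\alpha,Fu]\ \text{ in }Y,
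$$
*and $\Pi_k(x^k)\to0$, where $(u,\alpha)$ is a global minimizer of (2.5).*

*Proof.* Let $(u,\alpha)$ be admissible, with state $y$. Take $u_{\varepsilon_k}$ from Lemma 4.5 if (C2) holds, and from Lemma 4.3 otherwise. By Lemma 4.1, the regularized states $y^k$ converge to $y$ in $Y$. Hence $G_{\varepsilon_k}(u_{\varepsilon_k},\alpha)\to G_0(u,\alpha)$ and $\nu(y^k)\to\nu(y)$.

We consider two slacks. The first is $\bar s^k:=\nu(y^k)$. The second, $\hat s^k$, equals $\bar s^k$ at inactive indices and zero at active ones. Both tend to $\nu(y)$, because $(u,\alpha)$ is admissible. By (2.6) and (4.3),
$$
\begin{aligned}
J_{\rm EC}(\alpha,\bar s^k)&=o(\varepsilon_k),&J_{\rm MY}(y^k,\bar s^k)&=0,\\
J_{\rm EC}(\alpha,\hat s^k)&=0,&J_{\rm MY}(y^k,\hat s^k)&=o(\varepsilon_k^2).
\end{aligned}
$$
Under (C2), all four quantities vanish. Under (C1), we choose $\bar s^k$ if $\varepsilon_k\gamma_{{\rm EC},k}\le\varepsilon_k^2\gamma_{{\rm MY},k}$, and $\hat s^k$ otherwise. In both cases, $\Pi_k$ tends to zero and the cost tends to $J(u,\alpha)$. Thus $\limsup_kV_k\le V$.

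If $\liminf_kV_k<\infty$, we apply Lemma 4.2 to points whose costs tend to this value along a subsequence. This gives $V\le\liminf_kV_k$. Hence $V_k\to V$.

Finally, let $J_k(x^k)\to V<\infty$, and let $(u,\alpha)$ be a limit provided by Lemma 4.2. Since $J(u,\alpha)\ge V$, inequality (4.1) forces $J(u,\alpha)=V$. It also forces the two nonnegative remainder terms in (4.1) to vanish in the limit. The states then converge by Lemma 4.1. $\square$

### 4.3. Necessity of the parameter rule

We now show that no condition on the parameters weaker than (C1) gives convergence for all data. The obstruction is a skipped mode without actuation. Once inserted by the regularization, it carries the state across a threshold.

**Theorem 4.7.** *Let a parameter sequence satisfy Assumption 2.3 and violate (C1). Let $L$, $M$, and $\gamma_u$ be arbitrary. Take $D=2$, $N=3$, and the modes $(1,2,1)$ on each major interval. Let $A$ be the Dirichlet Laplacian on $H=L^2(0,\pi)$, and let*
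$$
Sy=\int_0^\pi y\,dx,\qquad F_1=0,\qquad F_2=\mathrm{Id},\qquad a_1=-\infty,\qquad b_1=a_2=\sigma,\qquad b_2=\infty .
$$
*Then there are $\sigma>0$, $y_0\in C([0,\pi])$, and a smooth time-independent target such that*
$$
V<\infty\qquad\text{and}\qquad\limsup_{k\to\infty}V_k\ge V+1 .
$$

*Proof.* We pass to a subsequence, indexed by $j$, with $\varepsilon_j\le\frac14$ and
$$
\min\{\varepsilon_j\gamma_{{\rm EC},j},\ \varepsilon_j^2\gamma_{{\rm MY},j}\}\ge32^j .
$$
Choose odd integers $n_j\in[\varepsilon_j^{-1/2},2\varepsilon_j^{-1/2}]$, and define
$$
y_0(x):=\sum_{j\ge1}2^{-j}\sin(n_jx),\qquad h(t):=ST(t)y_0=\sum_{j\ge1}\frac{2^{1-j}}{n_j}e^{-n_j^2t},\qquad\sigma:=h(0).
$$
The function $h$ is strictly decreasing. It belongs to $H^1(0,L)$, since the derivative of $n^{-1}e^{-n^2t}$ has norm $2^{-1/2}$ in $L^2(0,\infty)$. Keeping only the $j$th term of $\sigma-h$, we find
$$
\sigma-h(t)\ge\kappa_j:=2^{-j}(1-e^{-\Delta})\,\varepsilon_j^{1/2}\qquad\text{for }t\ge\varepsilon_j\Delta. \tag{4.6}
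$$
By the choice of the subsequence,
$$
\kappa_j\to0,\qquad\gamma_{{\rm EC},j}\,\kappa_j^2\to\infty,\qquad\gamma_{{\rm MY},j}\,\kappa_j^4\to\infty. \tag{4.7}
$$
We take the target $y_{\rm ref}:=\Lambda\sin$, with $\Lambda$ to be chosen. The uncontrolled state has tracking cost
$$
V_{\rm free}:=\tfrac12\|T(\cdot)y_0-y_{\rm ref}\|_U^2 .
$$

*Step 1: $V\le V_{\rm free}-1$ for large $\Lambda$.* Put $\xi(t):=\sigma-h(t)+t$. Take $\alpha=(0,3,0)$ on each major interval, and use the control $\frac12(\xi'+\xi)\sin$ in physical time. The physical state is
$$
y_*(t)=T(t)y_0+\tfrac12\xi(t)\sin,\qquad Sy_*(t)=\sigma+t .
$$
Hence the transformed pair is admissible. Its cost equals
$$
V_{\rm free}+C_0-\frac{\pi\Lambda}4\int_0^L\xi\,dt,
$$
where $C_0$ does not depend on $\Lambda$. Since $\xi>0$ on $(0,L]$, we can fix $\Lambda$ so that $V\le V_{\rm free}-1$.

*Step 2: $\liminf_jV_j\ge V_{\rm free}$.* We may assume that the lower limit is finite. Choose points $x^j=(u^j,\alpha^j,s^j)$ whose costs tend to it along a subsequence. By Lemma 4.2, we may also assume $\alpha^j\to\alpha$, where $(u,\alpha)$ is admissible and $J(u,\alpha)\le\liminf_jV_j$.

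We claim that $\alpha_2=0$. Suppose that $\alpha_2>0$, and let $y^j$ be the regularized states. The interval $I_1$ is uncontrolled and has physical length at least $\varepsilon_j\Delta$. Moreover, $\alpha^j+\varepsilon_j\le4$, and the control costs are bounded. Hence (2.2), (4.6), and the Cauchy–Schwarz inequality give a constant $C>0$, independent of $j$, with
$$
Sy^j(\Delta+r)\le\sigma-\kappa_j+C\sqrt r\qquad(0\le r\le\Delta).
$$
For large $j$, it follows that $\sigma-Sy^j\ge\kappa_j/2$ on a subinterval of $I_2$ of length $\kappa_j^2/(4C^2)$. Also $\alpha_2^j\ge\kappa_j/4$ for large $j$.

If $s^j_{a,2}\ge\kappa_j/4$, then (2.6) yields $J_{\rm EC}\ge\kappa_j^2/128$. Otherwise, $J_{\rm MY}\ge\kappa_j^4/(128C^2)$. By (4.7), $\Pi_j(x^j)\to\infty$, which contradicts the boundedness of the costs. Thus $\alpha_2=0$.

Suppose that some active index of $\alpha$ has mode 2, and let $m$ be the first one. It lies beyond the first major interval, so $t_\alpha(\tau_{m-1})\ge3\Delta$. No control has acted before $\tau_{m-1}$. Therefore
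$$
Sy[\alpha,Fu](\tau_{m-1})=h(t_\alpha(\tau_{m-1}))<\sigma,
$$
which contradicts admissibility. Hence only mode 1 is active, and $J(u,\alpha)\ge V_{\rm free}$.

The two steps give $\liminf_jV_j\ge V+1$. $\square$

**Remark 4.8.** If both weights are infinite, the same proof works with $y_0=\sin$ and $\kappa_k=2(1-e^{-\varepsilon_k\Delta})$. Thus the regularized problem with exact constraints can fail to approximate (2.5) even for analytic data, although its states converge for each fixed control.

Theorem 4.7 is a statement about the whole class given by Assumption 2.1. Its example starts on the switching surface and has a mode without actuation. For an individual problem, (C1) need not be necessary, as (C2) shows. We also do not claim necessity within the subclass that satisfies the transversality condition [7, Assumption 2.3].

## 5. ALGORITHMIC DESIGN

In this section, the penalty weights are finite. We first note that each surrogate problem has a global minimizer. Along a minimizing sequence, the weighted controls and the states are bounded. Replacing $s$ by the componentwise minimum of $s$ and $\nu(y)$ does not increase the cost, because $|\varphi(\alpha_m,\cdot)|$ is nondecreasing on $[0,\infty)$. The slacks may therefore be assumed bounded, and Lemma 4.1 and lower semicontinuity give a minimizer.

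The homotopy in [7, Algorithm 1] increases the two penalty weights while $\varepsilon$ and the slack weight remain fixed. Theorem 4.6 suggests two additions. First, the regularization parameter should be updated so that
$$
\varepsilon_k\le C\max\big\{\gamma_{{\rm EC},k}^{-1},\ \gamma_{{\rm MY},k}^{-1/2}\big\} \tag{5.1}
$$
for a fixed $C>0$. This is equivalent to (C1). By Theorem 4.7, no more permissive rule is valid for all data. Second, letting $\gamma_{s,k}\to0$ removes the slack cost from the limit problem.

In Example 2.4, condition (C2) holds. There, any sequence satisfying Assumption 2.3 is suitable, and the penalty weights may grow arbitrarily fast relative to $1/\varepsilon_k$.

These conclusions concern global minimizers and points whose optimality gap tends to zero. They do not cover arbitrary stationary points returned by a Newton method.

## 6. CONCLUSION

For self-adjoint nonpositive generators, we replaced the pointwise convergence of the regularized state by uniform error bounds, with sharp orders in the source term and an optimal constant in the $L^2$ case. On a fixed partition, we characterized the parameter sequences for which the surrogate values converge to the hybrid value for all data. Along such sequences, global minimizers converge up to subsequences whenever the limit problem is feasible. If each mode acts directly on the switching function, the same holds without any coupling. Rates for the optimal values, the limits of stationary points and their multipliers, and a simultaneous refinement of the partition remain open.
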